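\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand*{\qed}{\hfill\ensuremath{\square}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norme}[1]{\Vert #1\Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dopt}{\delta_{\mathrm{opt}}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{Boundary Stabilization of a Nonhomogeneous Kelvin--Voigt Wing for All but Isolated Stiffness Values}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
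This note studies the tip control of a linear bending--twisting wing model with bounded measurable coefficients and uniformly positive Kelvin--Voigt damping. Existing results require the stiffness to dominate the aerodynamic coefficients. Here these coefficients may have any size and sign. Let $\delta^*$ be the reciprocal of the largest Kelvin--Voigt coefficient, let $0<\delta<\delta^*$, and multiply both stiffness profiles by $s>0$. It is proved that, unless $s$ belongs to a set that can accumulate only at zero, a finite-dimensional controller fed by the two tip displacements achieves the decay rate $\delta$ and input-to-state stability. No controller achieves a rate above $\delta^*$, and an example shows that exceptional values of $s$ do occur. For constant Kelvin--Voigt coefficients, the conclusion holds for every stiffness at all but isolated airspeeds, provided that the aerodynamic coefficients are analytic in the airspeed and vanish at rest.
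\end{abstract}

\begin{IEEEkeywords}
Distributed parameter systems, Flutter suppression, Output feedback, Fattorini--Hautus test, Input-to-state stability.
\end{IEEEkeywords}

\section{Introduction}\label{sec: intro}

The bending and twisting of a slender wing are commonly described by a beam equation and a string equation, coupled through the aerodynamic loads. Boundary controllers for such Partial Differential Equations (PDEs) have been designed in, e.g., \cite{Paranjape,Bialy,LSZ18}. More recent designs include linear quadratic Gaussian control with actuators at the root~\cite{Krener} and backstepping for a hyperbolic plate model without internal damping~\cite{HuangWang}.

The starting point of this note is the work of Lhachemi, Saussi\'e, and Zhu~\cite{LSZ19} on a nonhomogeneous wing with Kelvin--Voigt damping, actuated at its tip. Their main theorem gives exponential stability under a feedback of the tip displacements, velocities, and accelerations, together with a bound involving the input disturbance and its derivative. For the homogeneous wing, this derivative was removed in~\cite{Zheng}. Both papers assume inequalities that make the aerodynamic coefficients small relative to the structural ones. Some such restriction is unavoidable for their control law, as shown in Section~\ref{sec: examples}.

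Beyond that regime, the general theory of parabolic systems reduces stabilization to the Fattorini--Hautus test~\cite{Fattorini,Badra}, and it supplies finite-dimensional controllers for stabilizable and detectable plants~\cite{CurtainGlover,CurtainZwart,PhanPaunonen}. The difficulty is to verify the test. The modes of the wing solve a differential system of order six, and a mode that is invisible from the tip has only five vanishing Cauchy data there. Unique continuation therefore does not apply, and the test can indeed fail. In fluid mechanics, similar tests have been verified for generic domains~\cite{LionsZuazua} or for all but countably many values of a diffusion coefficient~\cite{LeBalch}. Those proofs use self-adjoint perturbation theory or explicit solutions. Neither is available here: the coefficients are only measurable, the problem is not self-adjoint, and a branch of eigenvalues might escape to infinity or to the essential spectrum as a parameter varies.

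This note improves the main theorem of~\cite{LSZ19} in three respects. Let $\delta^*$ be the reciprocal of the largest Kelvin--Voigt coefficient. First, the smallness assumption is removed. For arbitrary bounded aerodynamic coefficients and any rate $\delta\in(0,\delta^*)$, it suffices that a common scale factor of the two stiffnesses avoid a set that can accumulate only at zero (Theorem~\ref{th: stiffness}). A version in terms of the airspeed is given in Theorem~\ref{th: airspeed}. Second, the result is sharp, in that no rate above $\delta^*$ is achievable and the exceptional set can be nonempty. Third, only the two tip displacements are measured, and the disturbance estimate contains no derivative. The price is a dynamic controller that depends on the model.

The controller synthesis follows classical lines~\cite{CurtainGlover,CurtainZwart}. The new step is the verification of the Fattorini--Hautus test. It rests on Lemma~\ref{lem: key}, which uses subharmonic functions to exclude curves of uncontrollable or unobservable modes without following any eigenvalue branch globally.

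Section~\ref{sec: notations} collects the classical results used in the proofs. Section~\ref{sec: model} describes the model and the controllers. Well-posedness and spectral properties are treated in Section~\ref{sec: wp}, and the stabilization theorems are proved in Section~\ref{sec: stability}. Section~\ref{sec: examples} gives two examples, and Section~\ref{sec: conclusion} concludes.

\section{Notations and Preliminaries}\label{sec: notations}

For a real coefficient $\eta\in L^\infty(0,l)$, $\overline{\eta}$ and $\underline{\eta}$ are its essential supremum and infimum. Function spaces are complex, $q^*$ is the componentwise complex conjugate of a function $q$, and duality pairings $\langle\cdot,\cdot\rangle$ are bilinear. The Riemann sphere is $\hat{\C}$. The letter $c$ denotes positive constants that may change from line to line.

\begin{lemma}\label{lem: lions}\cite{Tanabe}
Let $\cH_+\subset\cH\subset\cH_-$ be a Gelfand triple of Hilbert spaces. Let $\cA\in\mathcal{L}(\cH_+,\cH_-)$ satisfy, for some $c_0,c_1>0$ and all $X\in\cH_+$,
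\begin{equation}\label{eq: garding}
\re\langle\cA X,X^*\rangle\leq c_0\norme{X}_{\cH}^2-c_1\norme{X}_{\cH_+}^2 .
\end{equation}
Then the part of $\cA$ in $\cH$ generates an analytic semigroup $T(t)$. For $X_0\in\cH$ and $b\in L^2(0,t_1;\cH_-)$, the problem $\dot X=\cA X+b$, $X(0)=X_0$, has a unique solution in $L^2(0,t_1;\cH_+)\cap H^1(0,t_1;\cH_-)$. This solution belongs to $\mathcal{C}^0([0,t_1];\cH)$, depends continuously on $(X_0,b)$ in that space, and equals $T(t)X_0$ if $b=0$.
\end{lemma}

The growth bound of an analytic semigroup equals the spectral bound of its generator~\cite{EngelNagel}. We also use the analytic Fredholm theorem~\cite{GGK}: a holomorphic family of Fredholm operators on a connected open set, invertible at one point, has a meromorphic inverse whose principal parts have finite rank.

The following facts from complex analysis are needed. See~\cite{Chirka} for the first one and~\cite{Hayman,Ransford} for the others.
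\begin{itemize}
\item[(F1)] Every non-isolated point of the zero set of a holomorphic map of two variables is the center of a nonconstant holomorphic disc contained in that set.
\item[(F2)] Let $\theta$ be upper semicontinuous on a connected open subset of $\C$, with values in $[-\infty,\infty)$. If it satisfies the sub-mean inequality on all small circles around each point, then it is subharmonic, and it is either locally integrable or identically $-\infty$.
\item[(F3)] The circular mean of a subharmonic function on an annulus is a convex function of the logarithm of the radius.
\item[(F4)] (Phragm\'en--Lindel\"of) If $\theta$ is subharmonic on $\C$, $\theta(\zeta)\leq c(1+|\zeta|)$, and $\theta\leq0$ on the boundary of a sector of opening $\pi/2$, then $\theta\leq0$ in the sector.
\end{itemize}

\section{Problem Formulation and Boundary Control Law}\label{sec: model}

\subsection{Wing model}

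We use the model of~\cite{LSZ19}, with both stiffnesses multiplied by a factor $s>0$. The bending displacement $\omega$ and the twist $\phi$ satisfy, for $0<y<l$ and $t>0$,
\begin{subequations}\label{eq: pde}
\begin{align}
\rho\omega_{tt}+\mathcal{M}_{yy}&=\rho(\alpha_\omega\phi+\beta_\omega\phi_t+\gamma_\omega\omega_t),\\
I_w\phi_{tt}-\mathcal{T}_y&=I_w(\alpha_\phi\phi+\beta_\phi\phi_t+\gamma_\phi\omega_t),
\end{align}
\end{subequations}
where
\begin{equation*}
\mathcal{M}\triangleq sEI(\omega_{yy}+\eta_\omega\omega_{tyy}),\quad
\mathcal{T}\triangleq sGJ(\phi_y+\eta_\phi\phi_{ty}).
\end{equation*}
The boundary conditions are
\begin{subequations}\label{eq: bc}
\begin{gather}
\omega(0,t)=\omega_y(0,t)=\phi(0,t)=\mathcal{M}(l,t)=0,\\
\mathcal{M}_y(l,t)=-L_\mathrm{tip}(t)+m_s\omega_{tt}(l,t),\\
\mathcal{T}(l,t)=M_\mathrm{tip}(t)-J_s\phi_{tt}(l,t).
\end{gather}
\end{subequations}
Here $L_\mathrm{tip}$ and $M_\mathrm{tip}$ are the control force and moment, and the constants $m_s,J_s>0$ are the inertias of the tip store.

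Throughout the note, the structural coefficients $\rho$, $I_w$, $EI$, $GJ$, $\eta_\omega$, $\eta_\phi$ are real elements of $L^\infty(0,l)$ with positive essential infima. The aerodynamic coefficients $\alpha_\omega$, $\beta_\omega$, $\gamma_\omega$, $\alpha_\phi$, $\beta_\phi$, $\gamma_\phi$ are arbitrary real elements of $L^\infty(0,l)$. We set
\begin{equation*}
\eta_m\triangleq\min(\underline{\eta_\omega},\underline{\eta_\phi}),\quad
\eta_M\triangleq\max(\overline{\eta_\omega},\overline{\eta_\phi}),\quad
\delta^*\triangleq\frac{1}{\eta_M}.
\end{equation*}

\subsection{Boundary control law}

The measurement is $Y(t)\triangleq(\omega(l,t),\phi(l,t))$. We apply $(L_\mathrm{tip},M_\mathrm{tip})=u+U$, where $U\in L^2_\mathrm{loc}(\R_+;\R^2)$ is a disturbance and $u$ is produced by
\begin{equation}\label{eq: controller}
\dot\xi=A_c\xi+B_cY,\qquad u=C_c\xi,\qquad \xi(t)\in\R^n,
\end{equation}
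with real matrices $A_c,B_c,C_c$. In this configuration we put $(m,J)\triangleq(m_s,J_s)$.

In~\cite{LSZ19}, the term $(m_s\omega_{tt}(l,t),J_s\phi_{tt}(l,t))$ is added to the tip loads so as to cancel the store, and
\begin{equation}\label{eq: static}
u_i=-k_i(\dot Y_i+\epsilon_iY_i),\quad k_i\geq0,\ \epsilon_i>0,\ i=1,2.
\end{equation}
The cancellation amounts to putting $(m,J)\triangleq(0,0)$. All the results below hold for both choices of $(m,J)$.

\subsection{System in abstract form}

Let $\cV$ be the space of pairs $q=(f,h)\in H^2(0,l)\times H^1(0,l)$ with $f(0)=f'(0)=h(0)=0$, and let
\begin{align*}
\norme{q}_{\cV}^2&\triangleq\int_0^l\left(EI|f''|^2+GJ|h'|^2\right)\dd y,\\
\norme{q}_{\cW}^2&\triangleq\int_0^l\left(\rho|f|^2+I_w|h|^2\right)\dd y+m|f(l)|^2+J|h(l)|^2.
\end{align*}
The completion of $\cV$ for the second norm is denoted by $\cW$. Its inner product yields compact dense embeddings $\cV\subset\cW\subset\cV'$. Introduce the matrices $M\triangleq\mathrm{diag}(\rho,I_w)$ and
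\begin{equation*}
N_0\triangleq M\begin{bmatrix}0&\alpha_\omega\\0&\alpha_\phi\end{bmatrix},\qquad
N_1\triangleq M\begin{bmatrix}\gamma_\omega&\beta_\omega\\\gamma_\phi&\beta_\phi\end{bmatrix}.
\end{equation*}
For $q=(f,h)$ and $\tilde q=(\tilde f,\tilde h)$ in $\cV$, define $Cq\triangleq q(l)$ and
\begin{align*}
\langle Kq,\tilde q\rangle&\triangleq\int_0^l\big(EIf''\tilde f''+GJh'\tilde h'\big)\dd y,\\
\langle Dq,\tilde q\rangle&\triangleq\int_0^l\big(\eta_\omega EIf''\tilde f''+\eta_\phi GJh'\tilde h'\big)\dd y,\\
\langle N_jq,\tilde q\rangle&\triangleq\int_0^l\tilde q^\top N_jq\dd y,\qquad
\langle C^\top u,\tilde q\rangle\triangleq u^\top C\tilde q.
\end{align*}
The operators $K$ and $D$ are isomorphisms from $\cV$ onto $\cV'$. The operators $N_0$ and $N_1$ are bounded on $\cW$, and $c_N$ denotes the larger of their norms.

Let $\cH_+\triangleq\cV\times\cV$, $\cH\triangleq\cV\times\cW$, and $\cH_-\triangleq\cV\times\cV'$. After integration by parts, (\ref{eq: pde})--(\ref{eq: bc}) takes the form
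\begin{equation}\label{eq: abstract}
\dot X=\cA X+\cB(u+U),\qquad Y=\cC X,
\end{equation}
where $X=(q,p)=((\omega,\phi),(\omega_t,\phi_t))$ and
\begin{gather*}
\cA(q,p)\triangleq\big(p,\,(N_0-sK)q+(N_1-sD)p\big),\\
\cB u\triangleq(0,C^\top u),\qquad\cC(q,p)\triangleq Cq.
\end{gather*}
The quantity $\norme{X}_{\cH}^2$ is equivalent to the mechanical energy. For $m=J=0$, $\cH$ is the complexification of the state space of~\cite{LSZ19}.

\section{Well-Posedness and Spectral Assessment}\label{sec: wp}

\subsection{Well-posedness}

\begin{lemma}\label{lem: wp}
The operator $\cA$ satisfies (\ref{eq: garding}). For any controller (\ref{eq: controller}), so does the closed-loop operator
\begin{equation*}
\cA_\mathrm{cl}(X,\xi)\triangleq(\cA X+\cB C_c\xi,\,A_c\xi+B_c\cC X),
\end{equation*}
each space of the triple being multiplied by $\C^n$.
\end{lemma}

\textbf{Proof.} For $X=(q,p)\in\cH_+$,
\begin{align*}
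\re\langle\cA X,X^*\rangle={}&(1-s)\re\langle Kq,p^*\rangle-s\langle Dp,p^*\rangle\\
&+\re\langle N_0q+N_1p,p^*\rangle\\
\leq{}&-s\eta_m\norme{p}_{\cV}^2+c\norme{q}_{\cV}\norme{p}_{\cV}+c\norme{X}_{\cH}^2 .
\end{align*}
The controller adds terms bounded by $c\norme{\xi}(\norme{p}_{\cV}+\norme{q}_{\cV}+\norme{\xi})$. Young's inequality gives (\ref{eq: garding}) in both cases.
\qed

From now on, solutions are those given by Lemma~\ref{lem: lions}.

\subsection{Spectrum in the half-plane $\re\lambda>-\delta^*$}

Consider the pencil
\begin{equation*}
P(\lambda)\triangleq\lambda^2+s(K+\lambda D)-\lambda N_1-N_0\in\mathcal{L}(\cV,\cV').
\end{equation*}
The equation $(\lambda-\cA)(q,p)=(g_1,g_2)$ is equivalent to
\begin{equation}\label{eq: resolvent}
p=\lambda q-g_1,\quad P(\lambda)q=(\lambda+sD-N_1)g_1+g_2 .
\end{equation}

\begin{lemma}\label{lem: pencil}
Let $R\triangleq\max(1,5/\eta_m,10(c_N+\delta^*))$ and $\re\lambda>-\delta^*$.
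\begin{enumerate}
\item $P(\lambda)$ is a Fredholm operator of index zero.
\item If $|\lambda|\geq R$, then $P(\lambda)$ is invertible, with $\norme{P(\lambda)^{-1}}\leq2/(s\eta_m|\lambda|)$.
\item For each $\delta\in(0,\delta^*)$, there is $s_1$ such that $P(\lambda)$ is invertible whenever $s\geq s_1$ and $\re\lambda\geq-\delta$.
\end{enumerate}
\end{lemma}

\textbf{Proof.} If $\re\lambda\geq-\delta$ with $0<\delta<\delta^*$, then
\begin{equation}\label{eq: coercive}
\re\langle(K+\lambda D)q,q^*\rangle\geq(1-\delta/\delta^*)\norme{q}_{\cV}^2 .
\end{equation}
Thus $K+\lambda D$ is invertible. The other terms of $P(\lambda)$ are compact, which proves 1).

Let $|\lambda|\geq R$, $\norme{q}_{\cW}=1$, and $d\triangleq s\langle Dq,q^*\rangle\geq s\eta_m\norme{q}_{\cV}^2$. Then $\lambda^{-1}\langle P(\lambda)q,q^*\rangle=\lambda+d+e$ with $|e|\leq d/5+2c_N$. Since $\re(\lambda+\delta^*)>0$, we have $|\lambda+d|\geq(|\lambda|+d)/\sqrt2-2\delta^*$. Hence
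\begin{equation*}
|\lambda+d+e|\geq\left(\frac{1}{\sqrt2}-\frac15\right)(|\lambda|+d)\geq\frac d2 ,
\end{equation*}
which, with 1), proves 2).

For $|\lambda|\leq R$, the compact terms are bounded independently of $s$. By (\ref{eq: coercive}), $P(\lambda)$ is then coercive for all large $s$, uniformly for $\re\lambda\geq-\delta$. As $R$ does not depend on $s$, 3) follows.
\qed

By (\ref{eq: resolvent}), $\lambda-\cA:\cH_+\to\cH_-$ is also Fredholm of index zero for $\re\lambda>-\delta^*$, and it is invertible exactly when $P(\lambda)$ is. Regard $\cA$ as a closed operator in $\cH_-$ with domain $\cH_+$. For $\delta<\delta^*$, the analytic Fredholm theorem shows that its spectrum in $\re\lambda\geq-\delta$ consists of finitely many eigenvalues of finite algebraic multiplicity.

\subsection{Hidden modes}

The transpose $P(\lambda)^\top$ is obtained by transposing the matrices $N_0$ and $N_1$.

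\begin{definition}\label{def: hidden}
Let $\re\lambda>-\delta^*$. We call $\lambda$ \emph{unobservable} if $\ker P(\lambda)\cap\ker C\neq\{0\}$, \emph{uncontrollable} if $\ker P(\lambda)^\top\cap\ker C\neq\{0\}$, and a \emph{hidden mode} in either case. We set
\begin{equation*}
\dopt\triangleq\min\big(\{\delta^*\}\cup\{-\re\lambda:\lambda\text{ is a hidden mode}\}\big).
\end{equation*}
\end{definition}

The minimum exists because hidden modes are eigenvalues of $\cA$. They can be detected by a single Cauchy problem. Let $a,b$ be invertible elements of $L^\infty(0,l)$, and let $Q$ be a $2\times2$ matrix with entries in $L^\infty(0,l)$. The equations
\begin{equation}\label{eq: ode}
\begin{split}
(af'')''+Q_{11}f+Q_{12}h&=0,\\
-(bh')'+Q_{21}f+Q_{22}h&=0
\end{split}
\end{equation}
form a first-order linear system for $(f,f',af'',(af'')',h,bh')$. Its \emph{normalized solution} is the one equal to $(0,1,0,0,0,0)$ at $y=l$. For this solution, let
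\begin{equation*}
\Phi(a,b,Q)\triangleq(f(0),f'(0),h(0))\in\C^3 .
\end{equation*}
The vector $\Phi$ is unchanged when $a$, $b$, and $Q$ are multiplied by the same nonzero constant. By Picard iteration, it is holomorphic in $(1/a,1/b,Q)$ for the $L^\infty$ norm. Gronwall's inequality gives
\begin{equation}\label{eq: gronwall}
\log\norme{\Phi}\leq c\,(1+\norme{1/a}_{L^\infty}+\norme{1/b}_{L^\infty}+\norme{Q}_{L^\infty}).
\end{equation}

\begin{lemma}\label{lem: Phi}
The following properties hold.
\begin{enumerate}
\item $\Phi(a,b,Q)=0$ if and only if some nonzero $q=(f,h)\in\ker C$ satisfies, for all $\tilde q=(\tilde f,\tilde h)\in\cV$,
\begin{equation}\label{eq: weak}
\int_0^l\big(af''\tilde f''+bh'\tilde h'+\tilde q^\top Qq\big)\dd y=0 .
\end{equation}
\item $\Phi(a,b,Q)\neq0$ if the first row or the first column of $Q$ vanishes.
\item $\Phi(a,b,\kappa M)\neq0$ for all $\kappa\in\C$ if $a$ is a constant multiple of a positive function.
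\end{enumerate}
\end{lemma}

\textbf{Proof.} Identity (\ref{eq: weak}) is equivalent to (\ref{eq: ode}) together with the vanishing of $af''$, $(af'')'$, and $bh'$ at $y=l$. With $Cq=0$, it says that $q$ is a multiple of the normalized solution. The latter belongs to $\cV$ exactly when $\Phi=0$, which proves 1). In both cases of 2), the normalized solution has $f(y)=y-l$.

For 3), we use a positivity argument that is classical for fourth-order equations~\cite{Leighton}. By scaling, assume $a>0$. The normalized solution has $h=0$. If $\Phi=0$, then (\ref{eq: weak}) with $\tilde q=q^*$ shows that $\kappa$ is real and negative. Let $z\triangleq(-f,f',-af'',(af'')')$. In the variable $x=l-y$,
\begin{equation*}
\frac{\mathrm{d}z}{\mathrm{d}x}=(z_2,\,z_3/a,\,z_4,\,-\kappa\rho z_1),\qquad z|_{x=0}=(0,1,0,0).
\end{equation*}
All coefficients are nonnegative, so the components of $z$ are nonnegative and nondecreasing in $x$. Hence $f'(0)\geq1$, which contradicts $\Phi=0$.
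\qed

The tip inertias do not contribute to $P(\lambda)q$ when $Cq=0$. Therefore $\lambda$ is unobservable if and only if
\begin{equation}\label{eq: test}
\Phi\big(sEI(1+\lambda\eta_\omega),\,sGJ(1+\lambda\eta_\phi),\,Q_\lambda\big)=0,
\end{equation}
where $Q_\lambda\triangleq\lambda^2M-\lambda N_1-N_0$. It is uncontrollable if and only if (\ref{eq: test}) holds with $Q_\lambda^\top$ in place of $Q_\lambda$. The first column of $N_0$ is zero, so $\lambda=0$ never solves either equation.

\section{Stability Assessment}\label{sec: stability}

\subsection{Best decay rate and effect of input disturbances}

The limitations proved below apply to a large class of controllers. A \emph{tip feedback} is any set of pairs of signals $(u,Y)$ with $u\in L^2_\mathrm{loc}(\R_+;\R^2)$. Its trajectories are the real solutions of (\ref{eq: abstract}), with $U=0$, whose input and output form a pair in this set. We require that at least one trajectory start from each real initial state. Since $Y$ determines its derivatives, this covers (\ref{eq: static}), as well as nonlinear, time-varying, and infinite-dimensional controllers.

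\begin{theorem}\label{th: rate}
Let $s>0$.
\begin{enumerate}
\item If $0<\delta<\dopt$, there exist a controller (\ref{eq: controller}) and $c>0$ such that $X_\mathrm{cl}\triangleq(X,\xi)$ satisfies
\begin{equation}\label{eq: iss}
\begin{split}
\norme{X_\mathrm{cl}(t)}\leq{}&c\,e^{-\delta t}\norme{X_\mathrm{cl}(0)}\\
&+c\left(\int_0^te^{-2\delta(t-t')}\norme{U(t')}^2\dd t'\right)^{1/2}
\end{split}
\end{equation}
in the norm of $\cH\times\C^n$, for all initial states, all $U\in L^2_\mathrm{loc}(\R_+;\R^2)$, and all $t\geq0$.
\item If $\delta>\dopt$, every tip feedback has a trajectory that is not $O(e^{-\delta t})$ in $\cH$. If $\dopt\leq0$, every tip feedback has a trajectory that does not tend to zero.
\end{enumerate}
\end{theorem}

\textbf{Proof.} For $\lambda\in\C$ and $\tilde q\in\cV$, define on $\cH_-$ the functional
\begin{equation*}
\Psi_{\lambda,\tilde q}(g_1,g_2)\triangleq\langle(\lambda+sD-N_1)g_1+g_2,\tilde q\rangle .
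\end{equation*}
By (\ref{eq: resolvent}), for $(q,p)\in\cH_+$,
\begin{equation}\label{eq: Psi}
\begin{split}
\Psi_{\lambda,\tilde q}\big((\lambda-\cA)(q,p)\big)&=\langle P(\lambda)q,\tilde q\rangle,\\
\Psi_{\lambda,\tilde q}(\cB u)&=u^\top C\tilde q .
\end{split}
\end{equation}
Moreover, every continuous functional on $\cH_-$ that annihilates $\ran(\lambda-\cA)$ is of this form. Indeed, its restriction to $\{0\}\times\cV'$ defines $\tilde q$, and its vanishing on the vectors $(\lambda-\cA)(0,p)$ determines it on $\cV\times\{0\}$.

\emph{Step 1: modal decomposition.} Let $0<\delta<\dopt$. Let $\Pi$ be the Riesz projection of $\cA$ for its eigenvalues in $\re\lambda\geq-\delta$. It commutes with conjugation, and its range is a finite-dimensional subspace of $\cH_+$. Let $A_u$, $B_u$, $C_u$ be the matrices of $\cA|_{\ran\Pi}$, $\Pi\cB$, $\cC|_{\ran\Pi}$ in a real basis. If $\Pi=0$, we take $u=0$ and go directly to Step~3.

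An eigenvector of $A_u$ in $\ker C_u$ would be of the form $(q,\lambda q)$ with $P(\lambda)q=0$ and $Cq=0$. A left eigenvector of $A_u$ annihilating $B_u$, composed with $\Pi$, would be a nonzero $\Psi_{\lambda,\tilde q}$ with $P(\lambda)^\top\tilde q=0$ and $C\tilde q=0$. Both are excluded because $\delta<\dopt$. By the Hautus test, there are real matrices $K_u,L_u$ such that $A_K\triangleq A_u+B_uK_u$ and $A_L\triangleq A_u+L_uC_u$ have their spectra in $\re\lambda<-\delta$. The matrix
\begin{equation*}
H(\lambda)\triangleq K_u\left[I+(\lambda-A_K)^{-1}B_uK_u\right](\lambda-A_L)^{-1}L_u
\end{equation*}
is then bounded on $\re\lambda\geq-\delta$.

\emph{Step 2: the controller.} Let $\cA_0$ be the part of $\cA$ in $\ker\Pi$, and let
\begin{equation*}
G(\lambda)\triangleq\cC(\lambda-\cA_0)^{-1}(I-\Pi)\cB .
\end{equation*}
This matrix is holomorphic near the half-plane $\re\lambda\geq-\delta$ and real for real $\lambda$. For $|\lambda|\geq R$ it equals $CP(\lambda)^{-1}C^\top-C_u(\lambda-A_u)^{-1}B_u$, so it tends to zero at infinity by Lemma~\ref{lem: pencil}.

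In the variable $\zeta=1/(\lambda+\delta+1)$, $G$ is therefore continuous on the disc $|\zeta-1/2|\leq1/2$, holomorphic inside, and zero at $\zeta=0$. Dilating about the center, truncating the Taylor series, and subtracting the value at $\zeta=0$, we approximate $G$ uniformly by real matrix polynomials in $\zeta$ without constant term. Hence there is a real realization $G_r(\lambda)=C_r(\lambda-A_r)^{-1}B_r$, where $A_r$ has the sole eigenvalue $-\delta-1$, such that
\begin{equation}\label{eq: small gain}
\sup_{\re\lambda\geq-\delta}\norme{H(\lambda)(G_r(\lambda)-G(\lambda))}<1 .
\end{equation}
The controller has the state $\xi=(\hat x,x_r)$ and is given by
\begin{align*}
\dot{\hat x}&=A_u\hat x+B_uu+L_u(C_u\hat x+C_rx_r-Y),\\
\dot x_r&=A_rx_r+B_ru,\qquad u=K_u\hat x .
\end{align*}

Let $\re\lambda\geq-\delta$ and $(X,\hat x,x_r)\in\ker(\lambda-\cA_\mathrm{cl})$. Let $x_u$ be the coordinate vector of $\Pi X$, and let $e\triangleq\hat x-x_u$. Then
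\begin{align*}
(I-\Pi)X&=(\lambda-\cA_0)^{-1}(I-\Pi)\cB u,\\
x_r&=(\lambda-A_r)^{-1}B_ru,\\
(\lambda-A_L)e&=L_u(G_r(\lambda)-G(\lambda))u,\\
(\lambda-A_K)x_u&=B_uK_ue .
\end{align*}
Thus $u=K_u(x_u+e)=H(\lambda)(G_r(\lambda)-G(\lambda))u$. By (\ref{eq: small gain}), $u=0$, and then $(X,\hat x,x_r)=0$.

\emph{Step 3: the estimate.} For $\re\lambda\geq-\delta$, the operator $\lambda-\cA_\mathrm{cl}$ is injective and is a finite-rank perturbation of $\mathrm{diag}(\lambda-\cA,I)$. It is therefore invertible. The spectrum of the closed-loop generator is closed, lies in a sector by analyticity, and avoids $\re\lambda\geq-\delta$. So the closed-loop semigroup satisfies $\norme{T_\mathrm{cl}(t)}\leq ce^{-\delta't}$ for some $\delta'>\delta$.

Fix $t$ and put $t_j\triangleq\max(t-j,0)$ for integers $j\geq0$. By linearity,
\begin{equation*}
X_\mathrm{cl}(t)=T_\mathrm{cl}(t)X_\mathrm{cl}(0)+\sum_{0\leq j<t}T_\mathrm{cl}(j)X^{(j)},
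\end{equation*}
where $X^{(j)}$ is the state reached at time $t_j$ from the zero state at time $t_{j+1}$. Lemma~\ref{lem: lions} gives $\norme{X^{(j)}}\leq c\norme{U}_{L^2(t_{j+1},t_j)}$. Since $\sum_je^{-2(\delta'-\delta)j}<\infty$, the Cauchy--Schwarz inequality yields (\ref{eq: iss}). This proves 1).

\emph{Step 4: limitation due to hidden modes.} Let $\lambda$ be uncontrollable, with associated vector $\tilde q$. By (\ref{eq: Psi}), for every input,
\begin{equation*}
\Psi_{\lambda,\tilde q}(X(t))=e^{\lambda t}\Psi_{\lambda,\tilde q}(X(0)),
\end{equation*}
and the right-hand side is nonzero for some real $X(0)\in\cH$.

Let now $\lambda$ be unobservable, with associated vector $q$ scaled so that $\re q\neq0$. The function $X_\lambda(t)\triangleq\re(e^{\lambda t}(q,\lambda q))$ is a solution with zero input and zero output. If $X$ is a trajectory of a tip feedback, so is $X+X_\lambda$.

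In both cases, some trajectory satisfies
\begin{equation*}
\limsup_{t\to\infty}e^{-t\re\lambda}\norme{X(t)}_{\cH}>0 .
\end{equation*}
This proves 2) when $\dopt<\delta^*$.

\emph{Step 5: limitation due to the damping.} Let $\delta>\delta^*$ and $\lambda_0\triangleq-\delta^*$. Suppose that, for every real initial state, some input makes the solution $O(e^{-\delta t})$. By linearity, the same is true for complex states. For $\tilde q\in\ker C$, (\ref{eq: Psi}) gives
\begin{equation*}
\frac{\mathrm{d}}{\mathrm{d}t}\left[e^{-\lambda_0t}\Psi_{\lambda_0,\tilde q}(X(t))\right]=-e^{-\lambda_0t}\langle P(\lambda_0)q(t),\tilde q\rangle .
\end{equation*}
With $\hat q\triangleq\int_0^\infty e^{-\lambda_0t}q(t)\dd t\in\cV$, integration shows that
\begin{equation*}
(\lambda_0+sD-N_1)q(0)+p(0)-P(\lambda_0)\hat q\in\ran C^\top .
\end{equation*}
Choose $p(0)=(N_1-\lambda_0)q(0)$ with $q(0)$ arbitrary. Since $D$ is onto, $\ran P(\lambda_0)$ has codimension at most two, and is thus closed. Having a closed range of finite codimension is preserved by compact perturbations~\cite[Ch.~IV]{Kato}, so $K+\lambda_0D$ has this property. Being symmetric, this operator is Fredholm.

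Assume that $\eta_M=\overline{\eta_\omega}$, the other case being treated in the same way with $h'$ in place of $f''$. The sets $\{\eta_\omega>\eta_M-1/k\}$ have positive measure. We can thus choose inductively an orthonormal sequence $q_k=(f_k,0)$ in $\cV$ such that $f_k''$ vanishes outside the $k$-th set. Then $\norme{(K+\lambda_0D)q_k}_{\cV'}\leq\delta^*/k$, which is impossible for a Fredholm operator.
\qed

The barrier $\delta^*$ corresponds to the well-known accumulation point of the eigenvalues of a uniform Kelvin--Voigt structure; see, e.g.,~\cite{LSZS}.

The last term of (\ref{eq: iss}) is at most $c(2\delta)^{-1/2}\norme{U}_{L^\infty(0,t)}$, so the closed loop is input-to-state stable. This term also tends to zero whenever $U(t)$ does. By the Sobolev embedding, the uniform norms of $\omega$, $\omega_y$, and $\phi$ over the span obey the same bounds.

\subsection{A criterion for isolated common zeros}

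It remains to show that hidden modes are exceptional. Condition (\ref{eq: test}) imposes three equations on $\lambda$ and one parameter, and we must exclude that they share a curve of solutions.

\begin{lemma}\label{lem: key}
Let $\Omega\subset\C$ be a connected open set containing $0$, and let $S\subset\R$ be finite and nonempty. Let $F:\Omega\times(\hat{\C}\setminus S)\to\C^3$ be holomorphic, with zero set $Z$. Assume that:
\begin{itemize}
\item[(H1)] $F(w,\infty)\neq0$ for all $w\in\Omega$;
\item[(H2)] for each $\sigma\in S$, $\log\norme{F(w,\tau)}\leq c/|\tau-\sigma|$ for $w$ near $0$ and $\tau\neq\sigma$ near $\sigma$;
\item[(H3)] every sequence $(w_k,\tau_k)$ in $Z$ with $w_k\to0$ has a subsequence along which $\tau_k\to\sigma$ and $\im\tau_k=o(|\tau_k-\sigma|)$, for some $\sigma\in S$.
\end{itemize}
Then every point of $Z$ is isolated.
\end{lemma}

\textbf{Proof.} Let $\Gamma$ be the set of non-isolated points of $Z$. It is closed in $\Omega\times(\hat{\C}\setminus S)$. By (F1), each of its points is the center of a nonconstant holomorphic disc $\zeta\mapsto(w(\zeta),\tau(\zeta))$ in $Z$. Such a disc lies in $\Gamma$.

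We use the following observation twice. Let $\theta$ be upper semicontinuous, let $x(\zeta)$ be holomorphic and nonconstant, and let $g$ be harmonic. Suppose that $\theta(x(\zeta))\geq g(\zeta)$ near $\zeta=0$, with equality at $0$. Then $\theta$ satisfies the sub-mean inequality on small circles around $x(0)$. Indeed, after a change of local coordinate, $x(\zeta)=x(0)+\zeta^j$ for some $j\geq1$, and it suffices to average over circles $|\zeta|=\mathrm{const}$.

\emph{Step 1: an auxiliary subharmonic function.} Applying (H3) to a constant sequence shows that $F(0,\cdot)$ has no zero. Choose $r,\varepsilon>0$ such that the discs $|\tau-\sigma|\leq2r$, $\sigma\in S$, are disjoint, $\{|w|\leq\varepsilon\}\subset\Omega$, and (H2) holds on these sets. By (H3), we can decrease $\varepsilon$ so that each $(w,\tau)\in Z$ with $|w|\leq\varepsilon$ satisfies, for some $\sigma\in S$,
\begin{equation}\label{eq: sector}
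|\tau-\sigma|<r,\qquad|\im\tau|<|\re\tau-\sigma| .
\end{equation}
For $\tau\in\C\setminus S$, define
\begin{equation*}
\theta(\tau)\triangleq\max\left(\{0\}\cup\left\{\log\frac{\varepsilon}{|w|}:(w,\tau)\in\Gamma,\ |w|\leq\varepsilon\right\}\right).
\end{equation*}
As $\Gamma$ is closed and does not meet $\{w=0\}$, compactness shows that the maximum exists and that $\theta$ is upper semicontinuous.

The sub-mean inequality is trivial where $\theta=0$. If $\theta(\tau_1)>0$, take a maximizer $w_1$ and a disc in $\Gamma$ centered at $(w_1,\tau_1)$. Its component $\tau(\zeta)$ is nonconstant. Otherwise $F(\cdot,\tau_1)$ would vanish on an open set, hence at $w=0$. Since $0<|w_1|<\varepsilon$, the observation applies with $g=\log(\varepsilon/|w(\zeta)|)$. Thus $\theta$ is subharmonic.

\emph{Step 2: $\Gamma$ has no point with $|w|<\varepsilon$.} Suppose that $F(w_1,\tau)=0$ and $|w_1|<\varepsilon$. Dividing by the Blaschke factor of $w_1$ and applying the maximum principle, we get
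\begin{equation*}
\norme{F(0,\tau)}\leq\frac{|w_1|}{\varepsilon}\max_{|w|=\varepsilon}\norme{F(w,\tau)} .
\end{equation*}
Without the factor $|w_1|/\varepsilon$, this inequality holds for every $\tau$. Hence, for $\sigma\in S$ and $0<|\tau-\sigma|\leq2r$,
\begin{equation}\label{eq: theta bound}
\theta(\tau)\leq\frac{c}{|\tau-\sigma|}-\log\norme{F(0,\tau)} .
\end{equation}

Set $\theta_\sigma(\zeta)\triangleq\theta(\sigma+1/\zeta)$ for $|\zeta|>1/(2r)$, and $\theta_\sigma(\zeta)\triangleq0$ for $|\zeta|<1/r$. By (\ref{eq: sector}), the two definitions agree on their overlap. They give a nonnegative subharmonic function on $\C$ that vanishes on the lines $\im\zeta=\pm\re\zeta$.

By (F3), the mean of $\log\norme{F(0,\sigma+1/\zeta)}$ over $|\zeta|=r'$ is at least $-c\log r'$ for large $r'$. By (\ref{eq: theta bound}), the mean of $\theta_\sigma$ over this circle is therefore $O(r')$. Since $\theta_\sigma\geq0$, the Poisson inequality bounds $\theta_\sigma(\zeta)$ by three times its mean over the circle of radius $2|\zeta|$. Thus $\theta_\sigma(\zeta)\leq c(1+|\zeta|)$. Applying (F4) in the four sectors cut out by the two lines gives $\theta_\sigma=0$. In view of (\ref{eq: sector}), $\theta=0$, which is the claim.

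\emph{Step 3: propagation to $\Omega$.} This step is a variant of the classical argument of Hartogs that also underlies the subharmonicity of the spectral radius; see~\cite{Ransford}. Let $\psi(\tau)\triangleq\prod_{\sigma\in S}(\tau-\sigma)$ and $\Gamma_1\triangleq\Gamma\cup(\Omega\times S)$. The set $\Gamma_1$ is closed in $\Omega\times\C$, and (H1) shows that its fibers are bounded, locally uniformly in $w$. Consequently,
\begin{equation*}
\chi(w)\triangleq\max\{\log|\psi(\tau)|:(w,\tau)\in\Gamma_1\}\in[-\infty,\infty)
\end{equation*}
is well defined and upper semicontinuous. It equals $-\infty$ exactly when $\Gamma$ has no point above $w$.

If $\chi(w_1)>-\infty$, take a maximizer $\tau_1$ and a disc in $\Gamma$ centered at $(w_1,\tau_1)$. Its component $w(\zeta)$ is nonconstant. Otherwise $F(w_1,\cdot)$ would vanish identically, against (H1). The observation applies with $g=\log|\psi(\tau(\zeta))|$, so $\chi$ satisfies the hypotheses of (F2). By Step~2, $\chi=-\infty$ on a disc. Hence $\chi=-\infty$ on $\Omega$, and $\Gamma$ is empty.
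\qed

\subsection{Stabilization for all but isolated stiffness values}

The main result follows by applying Lemma~\ref{lem: key} around $\lambda=\infty$, where the aerodynamic coupling disappears.

\begin{theorem}\label{th: stiffness}
Fix any structural and aerodynamic coefficients as in Section~\ref{sec: model}, and let $0<\delta<\delta^*$. The set
\begin{equation*}
E_\delta\triangleq\{s>0:\dopt\leq\delta\}
\end{equation*}
has finitely many points in $[s_0,\infty)$ for every $s_0>0$. For every $s>0$ outside $E_\delta$, there is a finite-dimensional controller (\ref{eq: controller}) for which (\ref{eq: iss}) holds. Moreover, $\dopt=\delta^*$ for all but countably many $s$.
\end{theorem}

\textbf{Proof.} We treat the unobservable modes. The argument for the uncontrollable ones is identical after transposing $N_0$ and $N_1$. Let $\Omega\triangleq\C\setminus[-\eta_M,-\eta_m]$, $S\triangleq\{0\}$, and
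\begin{equation*}
\begin{split}
F(w,\tau)\triangleq\Phi\big(&EI(\eta_\omega+w),\,GJ(\eta_\phi+w),\\
&\tau^{-1}(M-wN_1-w^2N_0)\big).
\end{split}
\end{equation*}
This map is holomorphic on $\Omega\times(\hat{\C}\setminus\{0\})$. If $\re\lambda>-\delta^*$ and $\lambda\neq0$, then $1/\lambda\in\Omega$. Dividing the three arguments in (\ref{eq: test}) by $s\lambda$ shows that (\ref{eq: test}) is equivalent to
\begin{equation}\label{eq: change}
F(1/\lambda,s/\lambda)=0 .
\end{equation}

Hypothesis (H1) follows from item 2) of Lemma~\ref{lem: Phi} with $Q=0$, and (H2) follows from (\ref{eq: gronwall}). To check (H3), let $F(w_k,\tau_k)=0$ with $w_k\to0$. Let $q_k$ be given by item 1) of Lemma~\ref{lem: Phi}, with $\norme{q_k}_{\cW}=1$, and put
\begin{equation*}
d_k\triangleq\langle Dq_k,q_k^*\rangle\geq\eta_m\norme{q_k}_{\cV}^2\geq c>0 .
\end{equation*}
Taking $\tilde q=q_k^*$ in (\ref{eq: weak}) gives
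\begin{equation*}
\tau_kd_k\big(1+O(|w_k|)\big)=-1+O(|w_k|).
\end{equation*}
Thus $(\tau_k)$ is bounded and $\im\tau_k=o(|\tau_k|)$. A nonzero limit point $\tau$ would satisfy $F(0,\tau)=0$, against item 3) of Lemma~\ref{lem: Phi}. So $\tau_k\to0$, and (H3) holds.

By Lemma~\ref{lem: key}, the zeros of $F$ are isolated. The change of variables in (\ref{eq: change}) is continuous and injective, and $\lambda=0$ never solves (\ref{eq: test}). The solutions $(\lambda,s)$ of (\ref{eq: test}) therefore form a closed discrete subset of $\{\re\lambda>-\delta^*\}\times(0,\infty)$. By Lemma~\ref{lem: pencil}, those with $\re\lambda\geq-\delta$ and $s\geq s_0$ satisfy $|\lambda|\leq R$ and $s\leq s_1$. They lie in a compact set and are thus finite in number.

Since $s\in E_\delta$ means that there is a hidden mode with $\re\lambda\geq-\delta$, the first assertion is proved. The second one follows from Theorem~\ref{th: rate}. The last one follows by letting $\delta\to\delta^*$ along a sequence.
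\qed

\subsection{Stabilization for all but isolated airspeeds}

In flight, the structure is fixed and the aerodynamic coefficients vary. We let them depend on a real parameter $v$. For instance, in quasi-steady theory with airspeed $v$, the coefficients $\alpha_\omega,\alpha_\phi$ are proportional to $v^2$ and the other four to $v$.

\begin{theorem}\label{th: airspeed}
Fix the structural coefficients. Let the six aerodynamic coefficients be real-analytic $L^\infty(0,l)$-valued functions of $v$ on an open interval $\mathcal{I}\ni0$, vanishing at $v=0$. There is an at most countable set $E\subset(0,\infty)$, which is empty if $\eta_\omega$ and $\eta_\phi$ are constant, with the following property. For every $s>0$ outside $E$ and every $\delta\in(0,\delta^*)$, each compact subinterval of $\mathcal{I}$ contains only finitely many $v$ for which $\dopt\leq\delta$. At every other $v\in\mathcal{I}$, some controller (\ref{eq: controller}) achieves (\ref{eq: iss}).
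\end{theorem}

\textbf{Proof.} Extend $N_0$ and $N_1$ holomorphically to a connected complex neighborhood $\Omega$ of $\mathcal{I}$. As before, it suffices to treat the unobservable modes. The radius $R$ of Lemma~\ref{lem: pencil} is bounded on compact subintervals of $\mathcal{I}$. By compactness and Theorem~\ref{th: rate}, we only need to show that the solutions $(v,\lambda)$ of (\ref{eq: test}) with $v\in\mathcal{I}$ and $\re\lambda>-\delta^*$ are isolated.

\emph{Nonconstant damping.} Let $E$ be the set of $s$ for which a hidden mode exists at some rational $v\in\mathcal{I}$. It is at most countable by Theorem~\ref{th: stiffness}. By (F1), a non-isolated solution is the center of a nonconstant holomorphic disc $(v(\zeta),\lambda(\zeta))$ of solutions with $\re\lambda(\zeta)>-\delta^*$. If $v(\zeta)$ were constant, then (\ref{eq: test}) would hold at this $v$ on the whole half-plane, including $\lambda=0$. So $v(\zeta)$ is an open map, and its image contains a rational point of $\mathcal{I}$. This forces $s\in E$.

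\emph{Constant damping.} Let $s>0$ be arbitrary and $S\triangleq\{0,-\eta_\omega,-\eta_\phi\}$. Let $F(v,\tau)$ be the left-hand side of (\ref{eq: test}) at $\lambda=1/\tau$. It is holomorphic on $\Omega\times(\hat{\C}\setminus S)$, and (H1) holds because $\tau=\infty$ corresponds to $\lambda=0$. For finite $\tau$, scaling gives
\begin{equation*}
\begin{split}
F(v,\tau)=\Phi\big(&sEI(\tau+\eta_\omega),\,sGJ(\tau+\eta_\phi),\\
&\tau^{-1}M-N_1(v)-\tau N_0(v)\big),
\end{split}
\end{equation*}
so (H2) follows from (\ref{eq: gronwall}). By (H1) and item 3) of Lemma~\ref{lem: Phi}, $F(0,\cdot)$ has no zero.

Let $F(v_k,\tau_k)=0$ with $v_k\to0$. Since $\hat{\C}$ is compact and $F(0,\cdot)$ has no zero, we may assume that $\tau_k\to\sigma\in S$. Let $q_k=(f_k,h_k)$ be given by item 1) of Lemma~\ref{lem: Phi}. Put $\mu_k\triangleq\int_0^l\rho|f_k|^2\dd y$ and $\nu_k\triangleq\int_0^lI_w|h_k|^2\dd y$, and normalize so that $\mu_k+\nu_k=1$. We test (\ref{eq: weak}) with $(f_k^*,0)$ and with $(0,h_k^*)$. As $N_j(v_k)\to0$, this gives
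\begin{subequations}\label{eq: energies}
\begin{align}
s\tau_k(\tau_k+\eta_\omega)\int_0^lEI|f_k''|^2\dd y&=-\mu_k+o(1),\label{eq: energy f}\\
s\tau_k(\tau_k+\eta_\phi)\int_0^lGJ|h_k'|^2\dd y&=-\nu_k+o(1).\label{eq: energy h}
\end{align}
\end{subequations}
To obtain (H3), it suffices to find real numbers $b_k$ such that $(\tau_k-\sigma)b_k$ has a nonzero real limit. There are four cases.

If $\sigma=0$, adding the two identities (\ref{eq: energies}) gives $s\tau_k\langle Dq_k,q_k^*\rangle(1+o(1))\to-1$.

If $\sigma=-\eta_\omega=-\eta_\phi$, adding them gives $s(\tau_k-\sigma)\norme{q_k}_{\cV}^2\to-1/\sigma$.

If $\sigma=-\eta_\omega\neq-\eta_\phi$, the first-order system for $h_k$ has uniformly bounded coefficients, zero Cauchy data at $l$, and a source term that tends to zero in $L^2$. By Gronwall's inequality, $\nu_k\to0$. Hence $\mu_k\to1$, and (\ref{eq: energy f}) gives the required limit.

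If $\sigma=-\eta_\phi\neq-\eta_\omega$, let $f_\infty$ be the normalized solution of
\begin{equation*}
\big(sEI(\sigma+\eta_\omega)f''\big)''+\sigma^{-1}\rho f=0 .
\end{equation*}
The coefficients of the first-order system for $f_k$ converge in $L^\infty$ to those of this equation, and its source term tends to zero in $L^2$. With $\kappa_k\triangleq f_k'(l)$, Gronwall's inequality gives
\begin{equation*}
f_k=\kappa_kf_\infty+o(1+|\kappa_k|)\quad\text{in }\mathcal{C}^1([0,l]).
\end{equation*}
Now $f_k(0)=f_k'(0)=0$, whereas $(f_\infty(0),f_\infty'(0))\neq0$ by item 3) of Lemma~\ref{lem: Phi}. Therefore $\kappa_k\to0$ and $\mu_k\to0$. Hence $\nu_k\to1$, and (\ref{eq: energy h}) gives the required limit.

Thus (H3) holds, and Lemma~\ref{lem: key} completes the proof.
\qed

\section{Illustrative Examples}\label{sec: examples}

\subsection{Exceptional values do occur}

Let $l=s=1$, and let the six structural coefficients equal $1$. Take $\beta_\omega=\beta_\phi=\gamma_\omega=0$ and $\gamma_\phi=\alpha_\omega$. At $\lambda=1$, the matrix $Q_\lambda$ is symmetric and (\ref{eq: ode}) reads
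\begin{equation}\label{eq: example}
2f''''+f=\alpha_\omega h,\qquad-2h''+(1-\alpha_\phi)h=\alpha_\omega f .
\end{equation}
Near $y=1$, let $(f,h)$ be the normalized solution for $(\alpha_\omega,\alpha_\phi)=(1,0)$. Then $f(y)\sim y-1$ and $h(y)\sim(1-y)^3/12$, so $h>0$ on some interval $[y_1,1)$. Extend $f$ and $h$ from $[y_1,1]$ to real smooth functions on $[0,1]$ such that $h>0$ on $(0,1)$ and $(f,h)=(0,y)$ near $y=0$. Define
\begin{equation*}
\alpha_\omega\triangleq\frac{2f''''+f}{h},\qquad\alpha_\phi\triangleq1-\frac{2h''+\alpha_\omega f}{h}.
\end{equation*}
The pair $(\alpha_\omega,\alpha_\phi)$ equals $(0,1)$ near the root and $(1,0)$ near the tip, so it is smooth on $[0,1]$.

By construction, $(f,h)$ is the normalized solution of (\ref{eq: example}) and belongs to $\cV$. Hence $\lambda=1$ is both unobservable and uncontrollable. By Step~4 of the proof of Theorem~\ref{th: rate}, there is an initial state for which $\norme{X(t)}_{\cH}\geq ce^t$ under every input. Exceptional values of $s$ are therefore unavoidable in Theorem~\ref{th: stiffness}, even with full state feedback. Multiplying $\alpha_\omega,\alpha_\phi$ by $v^2$ and $\gamma_\phi$ by $v$ shows that exceptional values of $v$ occur in Theorem~\ref{th: airspeed} as well.

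\subsection{A stabilizable wing for which the static law fails}

Take any structural coefficients and any $s>0$. Let all aerodynamic coefficients vanish except $\alpha_\phi$. Choose for $\alpha_\phi$ a constant so large that
\begin{equation*}
\alpha_\phi\int_0^lI_wh_0^2\dd y>s\int_0^lGJ(h_0')^2\dd y
\end{equation*}
for some real $h_0\in H_0^1(0,l)$. Under the law (\ref{eq: static}) of~\cite{LSZ19}, $(\omega,\phi)=(0,e^{\lambda t}h)$ is a solution whenever $h$ lies in the kernel of the quadratic form
\begin{equation*}
\begin{split}
\int_0^l\big[sGJ(1+\lambda\eta_\phi)(h')^2+I_w(\lambda^2-\alpha_\phi)h^2\big]\dd y\\
+\,k_2(\lambda+\epsilon_2)h(l)^2,
\end{split}
\end{equation*}
defined for real $h\in H^1(0,l)$ with $h(0)=0$. The lowest eigenvalue of this form is continuous in $\lambda\geq0$. It is negative at $\lambda=0$, as seen by testing with $h_0$, and positive for $\lambda^2>\alpha_\phi$. It thus vanishes at some $\lambda>0$, and the closed loop is unstable for every choice of the gains.

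On the other hand, $Q_\lambda$ is diagonal, so a hidden mode has $h=0$. By (\ref{eq: weak}) with $\tilde q=q^*$, such a mode is a root of a quadratic polynomial with positive coefficients, whence $\re\lambda<0$. Thus $\dopt>0$, and Theorem~\ref{th: rate} stabilizes this wing exponentially.

\section{Conclusion}\label{sec: conclusion}

For the Kelvin--Voigt wing model of~\cite{LSZ19}, tip stabilization does not require the stiffness to dominate the aerodynamic loads. Given any bounded aerodynamic coefficients and any positive rate below $\delta^*$, a finite-dimensional feedback of the tip displacements achieves this rate and input-to-state stability, for all but isolated values of the stiffness scale. The bound $\delta^*$ cannot be raised, and the exceptional values cannot be dispensed with. The order of the controller and the constant in (\ref{eq: iss}) have not been estimated here, and their behavior near an exceptional value remains to be studied.

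\begin{thebibliography}{99}

\bibitem{Badra}
M.~Badra and T.~Takahashi, ``On the Fattorini criterion for approximate controllability and stabilizability of parabolic systems,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~20, no.~3, pp.~924--956, 2014.

\bibitem{Bialy}
B.~J. Bialy, I.~Chakraborty, S.~C. Cekic, and W.~E. Dixon, ``Adaptive boundary control of store induced oscillations in a flexible aircraft wing,'' \emph{Automatica}, vol.~70, pp.~230--238, 2016.

\bibitem{Chirka}
E.~M. Chirka, \emph{Complex Analytic Sets}. Kluwer, 1989.

\bibitem{CurtainGlover}
R.~F. Curtain and K.~Glover, ``Robust stabilization of infinite dimensional systems by finite dimensional controllers,'' \emph{Systems Control Lett.}, vol.~7, pp.~41--47, 1986.

\bibitem{CurtainZwart}
R.~F. Curtain and H.~Zwart, \emph{An Introduction to Infinite-Dimensional Linear Systems Theory}. Springer, 1995.

\bibitem{EngelNagel}
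K.-J. Engel and R.~Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}. Springer, 2000.

\bibitem{Fattorini}
H.~O. Fattorini, ``Some remarks on complete controllability,'' \emph{SIAM J. Control}, vol.~4, pp.~686--694, 1966.

\bibitem{GGK}
I.~Gohberg, S.~Goldberg, and M.~A. Kaashoek, \emph{Classes of Linear Operators, Vol.~I}. Birkh\"auser, 1990.

\bibitem{Hayman}
W.~K. Hayman and P.~B. Kennedy, \emph{Subharmonic Functions, Vol.~I}. Academic Press, 1976.

\bibitem{HuangWang}
X.~Huang and J.~Wang, ``Rapid boundary stabilization of two-dimensional elastic plates with in-domain aeroelastic instabilities,'' arXiv:2602.10567, 2026.

\bibitem{Kato}
T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd~ed. Springer, 1976.

\bibitem{Krener}
A.~J. Krener, ``Boundary stabilization of a bending and twisting wing by linear quadratic Gaussian theory,'' arXiv:2509.00275, 2025.

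\bibitem{LeBalch}
K.~Le~Balc'h, ``Approximate controllability of the linearized Boussinesq system in a two dimensional channel,'' arXiv:1912.12245, 2019.

\bibitem{Leighton}
W.~Leighton and Z.~Nehari, ``On the oscillation of solutions of self-adjoint linear differential equations of the fourth order,'' \emph{Trans. Amer. Math. Soc.}, vol.~89, pp.~325--377, 1958.

\bibitem{LSZ18}
H.~Lhachemi, D.~Saussi\'e, and G.~Zhu, ``Boundary feedback stabilization of a flexible wing model under unsteady aerodynamic loads,'' \emph{Automatica}, vol.~97, pp.~73--81, 2018.

\bibitem{LSZ19}
H.~Lhachemi, D.~Saussi\'e, and G.~Zhu, ``Boundary control of a nonhomogeneous flexible wing with bounded input disturbances,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~2, pp.~854--861, 2019, arXiv:1709.00759.

\bibitem{LSZS}
H.~Lhachemi, D.~Saussi\'e, G.~Zhu, and R.~Shorten, ``Input-to-state stability of a clamped-free damped string in the presence of distributed and boundary disturbances,'' arXiv:1807.11696, 2018.

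\bibitem{LionsZuazua}
J.-L. Lions and E.~Zuazua, ``A generic uniqueness result for the Stokes system and its control theoretical consequences,'' in \emph{Partial Differential Equations and Applications}. Dekker, 1996, pp.~221--235.

\bibitem{Paranjape}
A.~A. Paranjape, J.~Guan, S.-J. Chung, and M.~Krstic, ``PDE boundary control for flexible articulated wings on a robotic aircraft,'' \emph{IEEE Trans. Robot.}, vol.~29, no.~3, pp.~625--640, 2013.

\bibitem{PhanPaunonen}
D.~Phan and L.~Paunonen, ``Finite-dimensional controllers for robust regulation of boundary control systems,'' arXiv:1906.10345, 2019.

\bibitem{Ransford}
T.~Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{Tanabe}
H.~Tanabe, \emph{Equations of Evolution}. Pitman, 1979.

\bibitem{Zheng}
J.~Zheng, H.~Lhachemi, G.~Zhu, and D.~Saussi\'e, ``ISS with respect to boundary and in-domain disturbances for a coupled beam-string system,'' \emph{Math. Control Signals Systems}, vol.~30, 2018, arXiv:1811.06673.

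\end{thebibliography}

\end{document}
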